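# The Wiring Cost of Noisy Witness Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must diagnostics compute before a hidden witness becomes cheap to find? In the private witness networks of Anonymous (2026), under fresh symmetric noise of fixed known level, finding one of $2^h$ witnesses from its $h$ address bits costs order $h\log h$ queries. A linear surplus of coded diagnostics lowers the cost to order $h$, but that code has order $h^2$ dependencies. We count the wires of the circuit, with arbitrary Boolean gates, that derives the surplus from the address. With depth $d$, $b$ gates and a budget between $(2J+\epsilon)h$ and $(2J+2-\epsilon)h$ wires, for an integer $J\ge0$ and fixed $\epsilon>0$, the optimal discovery cost has order
$$h\log\Big(2+\frac h{b+1}\Big)+h\log\big(2+\lambda_{d-1}^{(J)}(h)\big).$$
Here $\lambda_0=\lceil\log_2\rceil,\ \lambda_1=\log^*,\dots$ is the inverse Ackermann hierarchy, iterated $J$ times. The converse covers adaptive queries and unrecognized hits. For linear discovery, $2h\log^*h+O(h)$ wires are necessary and sufficient at depth one, and $2h\lambda_d(h)+O(h)$ at depth $d$. The same argument settles a question about channel coding. At any fixed positive rate below capacity and error $1/4$, the smallest encoder of depth $d+1\ge2$ for the binary symmetric channel has $2h\lambda_d(h)+O(h)$ wires.

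## 1 Introduction

A mastered witness certifies all of its prerequisites, provided the evaluator can locate it. Anonymous (2026) shows that the cost of locating it adds to the cost of confirming it, and optimizes the former over tables with a given number of diagnostics. The work of constructing those diagnostics is explicitly left outside the metric. In the design that reaches linear cost, a typical surplus diagnostic is a parity of about half of the witness's attributes. We determine how much simpler the diagnostics can be.

Consider witnesses described by $h$ binary attributes, and let each surplus diagnostic inspect some of them. Count one wire per inspected attribute. With $h$ wires, discovery still costs order $h\log h$. With $3h$ wires it costs order $h\log\log h$, and with $5h$ wires order $h\log\log\log h$. Every two wires per attribute buy one more logarithm, and no choice of Boolean functions buys it sooner.

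The argument has three parts.

- **From diagnostics to wires.** We give the joint law in gates, wires and depth, with constants uniform in all three, for wire budgets bounded away from even multiples of $h$ (Theorem 3.1). The wire cost of linear discovery follows up to an additive $O(h)$ (Corollary 3.2).
- **Why sparse circuits fail.** A circuit with too few wires has a range of fan-ins in which many attributes are checked at most once. A likelihood envelope shows that one check per attribute leaves too many plausible witnesses (Proposition 4.2 and Theorem 4.3).
- **From discovery to coding.** An encoder is a diagnostic circuit whose outputs are read once. We obtain its optimal size at every depth from two on, including the leading constant (Theorem 5.1).

The main contribution is the converse. Earlier inverse Ackermann bounds for encoders assume linear minimum distance (Gál et al., 2013; Drucker & Li, 2023). Random noise does not require that distance, and the answer turns out to be different. Appendix A compares these results and credits the ingredients we borrow.

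## 2 Model

### 2.1 Private witnesses and discovery

A table $E:\{0,1\}^h\to\{0,1\}^m$ defines a network with $k\ge1$ targets, a pair of diagnostics for each column, and a witness $c_x$ for each address $x$. The witness requires all targets and, from each pair, the member named by the row $E(x)$. A state is legal if it contains the prerequisites of everything it masters. The favorable profile $I_x$ masters exactly $c_x$ and its prerequisites.

A query returns one node's mastery bit, flipped independently with known probability $0<\eta<1/2$. At $I_x$, a diagnostic query is therefore a noisy read of one entry of $E(x)$.

The *discovery cost* $\mathcal H_\eta(E)$ is the least $q$ for which some adaptive randomized policy, using at most $q$ diagnostic or witness queries, queries $c_x$ with probability at least $3/4$ at every $I_x$. This event is a *hit*, and the policy need not recognize it.

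The *testing cost* $\mathfrak D_{E,k}(\delta)$ is the least possible maximum, over favorable profiles, of the expected number of queries used to decide whether all targets are mastered. The test must stop almost surely and err with probability at most $\delta$ at every legal state.

Put $a=\log(1/\delta)$. We use two results of Anonymous (2026, Theorems 4.1 and 5.1). Uniformly in $E$, $k$ and $0<\delta\le1/4$,
$$\mathfrak D_{E,k}(\delta)=\Theta_\eta(\min\{ka,\mathcal H_\eta(E)+a\}).\tag{1}$$
Every table with at most $h+b$ columns, $b\ge0$, satisfies
$$\mathcal H_\eta(E)=\Omega_\eta\Big(h\log\Big(2+\frac h{b+1}\Big)\Big).\tag{2}$$
Logarithms are natural unless marked, and subscripts list what the hidden constants may depend on.

### 2.2 Diagnostic circuits

A *diagnostic circuit* is a directed acyclic graph whose inputs are the $h$ address bits. Each gate computes an arbitrary Boolean function of its in-neighbors. Gates without in-neighbors are constant and are ignored. The edges are *wires*, and the *depth* is the length of the longest path. The table of the circuit has one column for every input and every gate, so the raw address is available at no cost in wires.

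At depth one, the wires count the dependencies of surplus diagnostics on address bits. Greater depth lets a diagnostic reuse others. Any table can be supplemented with the address columns, so our lower bounds also cover tables that omit them.

Write $f^{(j)}$ for the $j$-fold iterate of $f$. For integers $n\ge0$ define
$$A_0(n)=2^n,\qquad A_d(n)=A_{d-1}^{(n)}(1),\qquad \lambda_d(x)=\min\{n\ge0:A_d(n)\ge x\}.$$
Thus $\lambda_0=\lceil\log_2\rceil$ and $\lambda_1=\log^*$. The inverse Ackermann function is $\alpha(h)=\min\{d\ge1:\lambda_d(h)\le3\}$.

## 3 Wires determine discovery

**Theorem 3.1 (The wire law).** *Fix $0<\eta<1/2$ and $0<\epsilon\le1$. Let $h,d\ge1$ and $b,J\ge0$ be integers, let*
$$(2J+\epsilon)h\le W\le(2J+2-\epsilon)h,$$
*and put*
$$\Phi=h\log\Big(2+\frac h{b+1}\Big)+h\log\big(2+\lambda_{d-1}^{(J)}(h)\big).$$
*Over circuits with depth at most $d$, at most $b$ gates and at most $W$ wires,*
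$$\min_E\mathcal H_\eta(E)=\Theta_{\eta,\epsilon}(\Phi),\qquad \min_E\mathfrak D_{E,k}(\delta)=\Theta_{\eta,\epsilon}(\min\{ka,\Phi+a\}),$$
*uniformly in these parameters, $k\ge1$ and $0<\delta\le1/4$. The discovery bound is attained with parity gates, nonadaptive diagnostic reads and one witness query.*

The first term of $\Phi$ is the resource law (2). The second is the price of sparse wiring, and it remains however many gates are allowed. For $b\ge h$ and large $h$, the optimal number of queries per address bit has the following order.

| Wires | Depth one | Depth two |
|---|---|---|
| $h$ | $\log h$ | $\log h$ |
| $3h$ | $\log\log h$ | $\log\log^*h$ |
| $5h$ | $\log\log\log h$ | $\log\log^*\log^*h$ |

With at most $(2-\epsilon)h$ wires, no circuit of any depth improves on the raw address by more than a constant factor.

**Corollary 3.2 (The cost of linear discovery).** *Fix $\eta$. For all $h,d\ge1$, some circuit of depth at most $d$, with at most $h$ gates and $(2\lambda_d(h)+1)h$ wires, has $\mathcal H_\eta(E)=O_\eta(h)$. Conversely, every circuit of depth at most $d$ with $\mathcal H_\eta(E)\le Qh$ has at least*
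$$2h\lambda_d(h)-O_{\eta,Q}(h)$$
*wires. Linear wires and linear discovery are simultaneously possible at depth $\alpha(h)$, and they require depth $\alpha(h)-O(1)$.*

**Matching designs.** Reading each address bit about $\log K$ times leaves errors of density $1/K$. Two independent hashes of the address into about $h/K$ parities then locate most of these errors. One hash is not enough, because two errors in the same parity cancel.

The parities are few, so each can be read about $K$ times within a linear budget. This lowers the error density to about $2^{-K}$ at a cost of $2h$ wires. At depth $d$, a circuit of depth $d-1$ protects the parities in place of repetition, and the same step reaches density about $1/A_{d-1}(K)$. Appendix E proves a version whose secondary costs are summable.

## 4 Every sparse circuit misses a scale

The converse allows a stronger query, which Section 5 needs. A *compound read* of $j\ge1$ columns returns a fresh noisy value of any Boolean function of them, at cost $j$. Ordinary diagnostic and witness queries cost one.

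**Definition 4.1 (Local tables).** A table on $\{0,1\}^n$ is *$s$-local* if the bits can be partitioned into ordered blocks, each of at least two bits, with the following properties.

1. Block $i$ has a summary $f_i\in\{0,1\}$ that is a function of its own bits and $f_1,\dots,f_{i-1}$.
2. Each column is a function of all the summaries and a fixed set of at most $s$ bits.

**Proposition 4.2 (Envelope for local tables).** *Put $\theta=\eta/(1-\eta)$, and let $s,q\ge1$. On an $s$-local table, any policy of total cost at most $q$, compound reads allowed, hits a uniformly random address with probability at most*
$$2q\exp\Big(-\frac n{14000}\,\theta^{96sq/n}\Big).\tag{3}$$

A summary has only two values, so most addresses admit many small changes that preserve every summary. Only the local part of a read can expose such a change, and a short policy examines most positions only a few times. Appendix C turns this into a bound on the posterior mass of a single address.

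**Theorem 4.3 (Converse for all circuits).** *Fix $0<\eta<1/2$ and $0<\epsilon\le1$. There is a constant $C$ such that the following holds for all integers $h,d,Q\ge1$ and $J\ge0$. Suppose a circuit of depth at most $d$ has at most $(2J+2-\epsilon)h$ wires. If a policy of cost at most $Qh$, compound reads allowed, hits a uniformly random address with probability at least $3/4$, then*
$$\lambda_{d-1}^{(J)}(h)\le2^{CQ}.$$

The proof divides first layer fan-ins into widely separated ranges. If the conclusion fails, at least $J+1$ ranges fit below $h$, so some range receives fewer than two wires per bit. The gates in that range become summaries. The wider gates are few enough that their values can be guessed. After some bits are fixed and a few more gates are guessed, everything else is local and (3) applies. Appendix D gives the details.

## 5 Encoding for the symmetric channel

An *encoder* is a circuit on $h$ message bits with a designated set of output nodes. Each output crosses a binary symmetric channel once, and the decoder is unrestricted. Write $H_2$ for binary entropy in bits.

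**Theorem 5.1 (Optimal shallow encoders).** *Fix $0<\eta<1/2$ and a rate $0<R<1-H_2(\eta)$. Uniformly over $d\ge1$ and all sufficiently large $h$, the least number of wires in an encoder with depth at most $d+1$, at most $h/R$ outputs and decoding error at most $1/4$ is*
$$2h\lambda_d(h)+O_{\eta,R}(h).$$
*The lower bound allows arbitrary gates and average error. The upper bound uses parity gates and has error $O_{\eta,R}(h^{-1/8})$ at every message.*

Depth two therefore takes $2h\log^*h+O(h)$ wires, whereas codes of linear minimum distance take order $h(\log h/\log\log h)^2$ (Gál et al., 2013). Linear size first becomes possible at depth $\alpha(h)+O(1)$. Li (2025) approaches capacity with linear size at depth $2\alpha(h)+O(1)$ and exponentially small error. If polynomially small error suffices, that depth can be halved. It cannot be reduced further by more than a constant, even at error $1/4$.

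For the converse, each gate in the last layer is treated as a compound read. For the upper bound, a short inner code replaces the initial repetition (Appendix F).

## 6 Where the assumptions stop

Theorem 3.1 omits budgets within $\epsilon h$ of an even multiple of $h$, where the law changes steps. Monotonicity in $W$ bounds the cost there between the two neighboring steps. Corollary 3.2 and Theorem 5.1 have no such restriction.

**Scope.** Wires measure how diagnostics are derived from a binary address. They are not the prerequisite edges of the network. The noise is fresh and its level is fixed. The designs are probabilistic and use maximum likelihood decoding, and we claim no efficient decoder.

## A Related work

**Noisy queries.** The $h\log h$ cost of reading raw bits goes back to Feige et al. (1994). The envelope of Anonymous (2026) extends it to unrecognized hits, and we reuse its coupling to a state without witnesses. That envelope depends only on the numbers of rows and columns, so it cannot distinguish sparse tables from dense ones.

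Gu et al. (2026) derive lower bounds from subgraphs of large minimum degree whose edges change a function. Lemma C.2 uses similar peeling, with edges that preserve a summary. Parities of short blocks give Gallager's (1988) $h\log\log h$ broadcast protocol, which Goyal et al. (2008) proved optimal in that model.

**Shallow circuits.** Lemma D.1 is a variant of the degree gap argument of Dolev et al. (1983), Pudlák (1994) and Raz & Shpilka (2003). We prove the form we need, uniformly in the depth. Recursive compression by sparse parities comes from Spielman (1996), Gál et al. (2013) and Drucker & Li (2023). The new steps are the local envelope, the accounting that yields exactly two wires per scale, and designs that match both. We know of no earlier tight wire bound for the symmetric channel at depth two or more.

| Setting | Known | Here |
|---|---|---|
| Linear discovery at depth one | order $h^2$ wires suffice (Anonymous, 2026) | $2h\log^*h+O(h)$, necessary and sufficient |
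| Encoders of fixed depth | linear distance takes order $h\lambda_{D-1}(h)$ wires at depth $2D\ge4$ (Gál et al., 2013) | random noise takes $2h\lambda_{D-1}(h)+O(h)$ at depth $D\ge2$ |
| Linear size below capacity | depth $2\alpha(h)+O(1)$ suffices, with exponentially small error (Li, 2025) | depth $\alpha(h)+O(1)$ is optimal for constant or vanishing error |

Table 1: The closest earlier results, in the notation of Section 2.2.

## B Notation and growth facts

By induction, each $A_d$ is increasing, its values are powers of two, and $A_{d+1}(n)\ge A_d(n)\ge2^n$. The definitions give
$$\lambda_d^{(J)}(x)\le n\iff x\le A_d^{(J)}(n).\tag{4}$$
For integers $c,n\ge1$,
$$A_d(n)^c\le A_d(cn).\tag{5}$$
This is an equality for $d=0$. For $d\ge1$, apply $A_d(n+1)\ge2^{A_d(n)}\ge A_d(n)^2$ a total of $c-1$ times.

For $d\ge1$ we have $A_{d-1}^{(J)}(A_d(n))=A_d(n+J)$. Hence
$$\lambda_d(h)\le J+\lambda_d\big(\lambda_{d-1}^{(J)}(h)\big),\qquad \lambda_{d-1}^{(\lambda_d(h))}(h)\le1.\tag{6}$$
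Finally, for $n\ge3$,
$$A_{d+1}(n)\ge A_d(2^{n-1})\ge A_d(n+1).\tag{7}$$

A gate is *basic* if all its in-neighbors are inputs. The *upper circuit* is obtained by deleting the wires into basic gates and regarding those gates as additional inputs. If the circuit has depth at most $d\ge1$, its upper circuit has depth at most $d-1$.

## C Proof of the envelope

Two points of a product set are *neighbors at $u$* if they differ exactly in coordinate $u$. The first lemma is a weighted form of the standard fact that a subgraph of the cube with minimum degree $D$ has at least $2^D$ vertices.

**Lemma C.1 (Many neighbors spread the mass).** *Let $P\ge0$ be a function on a subset $\mathcal C$ of a finite product, let $\rho>0$, and let $D\ge0$ be an integer. Suppose every $x\in\mathcal C$ has, at each of at least $D$ coordinates, a neighbor $x'\in\mathcal C$ with $P(x')\ge\rho P(x)$. Then $\sum_{z\in\mathcal C}P(z)\ge(1+\rho)^DP(x)$ for every $x\in\mathcal C$.*

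*Proof.* Induct on $D$, the case $D=0$ being trivial. Take such a neighbor $x'$ of $x$, at coordinate $u$. The slices $\{z\in\mathcal C:z_u=x_u\}$ and $\{z\in\mathcal C:z_u=x'_u\}$ are disjoint, and each satisfies the hypothesis with $D-1$. Their total mass is at least $(1+\rho)^{D-1}(P(x)+P(x'))\ge(1+\rho)^DP(x)$. ∎

**Lemma C.2 (A Boolean function has a large core).** *Let $\Omega$ be a product of $N\ge1$ finite sets, each of size at least four, and let $f:\Omega\to\{0,1\}$. There is a set $\mathcal C$ with $|\mathcal C|\ge|\Omega|/3$ in which every point has, at each of at least $N/4$ coordinates, a neighbor in $\mathcal C$ with the same value of $f$.*

*Proof.* Starting from $\Omega$, repeatedly delete a point that violates the neighbor condition. On more than $3N/4$ of the coordinate lines through it, a deleted point is the last remaining point with its value of $f$. There are at most $N|\Omega|/4$ lines, hence at most $N|\Omega|/2$ pairs of a line and a value. Each pair is exhausted at most once, so at most $2|\Omega|/3$ points are deleted. ∎

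*Proof of Proposition 4.2.* Split every block into *cells* of two or three bits. Let block $i$ have $N_i$ cells, and let $N=\sum_iN_i\ge n/3$. Put
$$\rho=\theta^{32sq/N},\qquad T=64/\rho.$$
Call block $i$ *large* if $N_i>T$, and *small* otherwise. There are at most $\rho N/64$ large blocks.

**Most addresses lie in many cores.** For each small block and each value of the earlier summaries, apply Lemma C.2 to the block's summary, with cells as coordinates. Call the resulting set the core. The core of a large block is its whole cube. Let $V(x)$ be the total number of cells in those blocks where $x$ lies in the core selected by its earlier summaries.

Draw $x$ uniformly, one block at a time. Given the earlier blocks, a small block contributes a value in $[0,N_i]$ with mean at least $N_i/3$. A large block always contributes $N_i$. The sum of $N_i^2$ over small blocks is at most $TN$, so the Azuma–Hoeffding inequality gives
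$$\mathbb P\{V(x)<N/4\}\le\exp\Big(-\frac{2(N/12)^2}{TN}\Big)=e^{-\rho N/4608}.\tag{8}$$

**Guessing the large summaries.** For an assignment $\tau$ to the large summaries, replace those functions by the constants $\tau$ and keep all other functions. This defines a table $E_\tau$ and a count $V_\tau$. Every $x$ has some $\tau$ with $E_\tau(x)=E(x)$ and $V_\tau(x)=V(x)$.

Let $\pi_\tau$ be the probability, when the same policy runs on $E_\tau$, that a uniform $x$ satisfies $V_\tau(x)\ge N/4$ and is hit. The average hit probability on $E$ is at most (8) plus $\sum_\tau\pi_\tau$.

**Bounding one guess.** Fix $\tau$ and the policy's random seed. Set every witness to zero. This changes nothing before the first query to $c_x$, so it preserves the probability of a hit. Let $P_x(y)$ be the likelihood of a complete transcript $y$ in this experiment.

A read of cost $j$ is determined by the summaries and at most $js$ cells. Say that it *touches* those cells. A transcript has at most $sq$ touches in total. Hence fewer than $N/32$ cells are touched more than $32sq/N$ times. Call the other cells *light*.

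Fix $x$ with $V_\tau(x)\ge N/4$, and define a product set $\mathcal C\ni x$ as follows. In a block counted by $V_\tau(x)$, allow the core points that give the same summary as $x$. In any other block, allow only the bits of $x$. By induction over the blocks, all members of $\mathcal C$ have the same summaries.

Every member of $\mathcal C$ has neighbors in $\mathcal C$ at $N/16$ or more cells, hence at $N/32$ or more light cells. For neighbors at a light cell, only reads touching that cell can have different likelihood factors. Each such ratio is at least $\theta$, so the whole likelihood ratio is at least $\rho$. Lemma C.1 and $1+\rho\ge2^\rho$ give
$$P_x(y)\le2^{-\rho N/32}\sum_zP_z(y).$$
A transcript queries at most $q$ witnesses. Therefore, for every seed,
$$\pi_\tau\le2^{-n}\sum_yq\,2^{-\rho N/32}\sum_zP_z(y)=q\,2^{-\rho N/32}.$$
Averaging over the seed and summing over $\tau$ gives at most $q\,2^{-\rho N/64}$. Adding (8) and using $N\ge n/3$ proves (3). ∎

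## D Proof of the converse

### D.1 Cutting a sparse circuit

**Lemma D.1.** *Let $e\ge0$ and $L\ge16$ be integers, and let $h>0$. Consider a circuit with any number of inputs, depth at most $e$ and at most $Lh$ wires. There are an integer $s\ge L$, a set $X$ of inputs and a set $Z$ of gates with*
$$2^s\le A_e(L^3),\qquad |X|\le h/L,\qquad |Z|\le h2^{-s}/L,$$
*such that, after $X\cup Z$ is deleted, every node is reachable from at most $s/L$ inputs.*

*Proof.* For $e=0$, take $s=L$ and $X=Z=\varnothing$. For $e\ge1$, put
$$L_0=2L,\qquad L_j=A_{e-1}(L_{j-1}^6)^2\quad(1\le j\le2L^2).$$
Since $2y^6\le2^y$ for $y\ge32$, inequality (5) gives $L_j\le A_{e-1}^{(2)}(L_{j-1})$. Also $L_0\le A_e(2L)$. Thus every $L_j$ is at most $A_e(4L^2+2L)\le A_e(L^3)$.

For some $j$, the basic gates with fan-in in $(L_{j-1},L_j]$ receive at most $h/(2L)$ wires. Call them *middle*, and call the basic gates below and above this range *narrow* and *wide*. Put $K=L_{j-1}\ge2L$.

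Apply the induction hypothesis to the upper circuit with parameter $K^2$, obtaining $s\ge K^2$, $X'$ and $Z'$. Then $4^s\le L_j\le A_e(L^3)$.

Let $X$ contain the inputs that feed a middle gate, belong to $X'$, or feed a narrow gate in $X'$. Let $Z$ consist of $Z'$ and the wide gates. Then
$$|X|\le\frac h{2L}+K\frac h{K^2}\le\frac hL,\qquad |Z|\le\frac{h2^{-s}}{K^2}+\frac{Lh}{4^s}\le\frac{h2^{-s}}L.$$
A surviving path from an input enters the upper circuit at that input or at a narrow gate, in either case outside $X'$. Each node is reached from at most $s/K^2$ such entry points. It is therefore reached from at most $s/K\le s/L$ inputs. ∎

### D.2 Finding a deficient scale

*Proof of Theorem 4.3.* Let $\gamma$ be a sufficiently large integer depending only on $\eta$ and $\epsilon$. Put
$$A=A_{d-1},\qquad K_1=2^{\gamma Q},\qquad K_{j+1}=A(K_j^{12})^2.$$
By (5), $K_{j+1}^{13}\le A(26K_j^{12})\le A(K_j^{13})$, so $K_{J+1}\le A^{(J)}(K_1^{13})$. By (4), it suffices to prove $h<K_{J+1}$, which gives the theorem with $C=13\gamma$. Suppose instead that $h\ge K_{J+1}$.

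Let $U_i$ count the wires that do not enter a basic gate of fan-in above $K_i$. Let $j\ge1$ be the least index such that
$$U_i\le\big(2i-\epsilon(1-2^{-i})\big)h\qquad\text{for all }i\ge j.\tag{9}$$
The wire budget gives $j\le J+1$, so $K_j\le h$. Call a basic gate *wide* if its fan-in exceeds $K_j$. Since $K_{i+1}\ge3K_i$, the number of wide gates is at most
$$\sum_{i\ge j}\frac{U_{i+1}}{K_i}\le\sum_{i\ge j}\frac{2(i+1)h}{K_i}\le\frac{8jh}{K_j}.\tag{10}$$

We will choose $n$ *free* bits, $r$ *cut* gates, and numbers $s'\ge1$ and $M$ with two properties. First, replacing the other bits and the cut gates by arbitrary constants leaves an $s'$-local table. Second,
$$K_1^{1/4}\le M\le h^{1/4},\qquad r\le\frac{2h}{M^2},\qquad \frac n{14000}\,\theta^{96s'Qh/n}\ge\frac hM.\tag{11}$$

These properties give a contradiction. Fix the other bits so that the average hit probability on the remaining subcube is at least $3/4$. Witnesses outside the subcube are unmastered, so their responses can be simulated. Every true row is also the row of one of the $2^r$ local tables, namely the one whose constants equal the true values of the cut gates. Proposition 4.2 yields
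$$3/4\le2^r\cdot2Qh\,e^{-h/M}.$$
Since $Q\le K_1\le h$ and $M\ge4$, this forces
$$\tfrac12h^{3/4}\le\frac h{2M}\le\log(3h^2),$$
which is false for $h\ge2^\gamma$ and large $\gamma$. It remains to make the choices.

**The lowest scale, $j=1$.** Cut the wide gates and delete their incoming wires. By (9), at most $(2-\epsilon/2)h$ wires remain. Let $n_0$ and $n_1$ count the bits with zero and one remaining outgoing wire. Let $v$ count the wires leaving gates. Then $2h-2n_0-n_1+v\le U_1$, so
$$2n_0+n_1-v\ge\epsilon h/2.$$

Group the $n_1$ bits by the gate they feed. A group of at least two bits becomes a block, with that gate as its summary. Discard each singleton whose gate has an outgoing wire. This loses at most $v$ bits. Put the other singletons and the $n_0$ bits into one more block with constant summary, discarding that block if it has fewer than two bits. The blocks contain
$$n\ge n_0+\max\{n_1-v,0\}-1\ge\epsilon h/4-1\ge\epsilon h/5$$
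bits, which we declare free.

Order the blocks by a topological order of their gates, with the extra block first. Apart from summary gates, the only gates that read a free bit are sinks that read exactly one. By induction along the order, every gate other than these sinks is determined by the summary gates up to it. Thus each summary depends only on its block and earlier summaries, and each column depends on the summaries and at most one bit. The table is $1$-local.

Take $s'=1$ and $M=K_1^{1/4}$. By (10), $r\le8h/M^4\le2h/M^2$. For large $\gamma$,
$$\frac n{14000}\,\theta^{96Qh/n}\ge\frac{\epsilon h}{70000}\,\theta^{480Q/\epsilon}\ge h2^{-\gamma Q/4}.$$
This proves (11).

**A higher scale, $j\ge2$.** Put $K=K_{j-1}\ge3^{j-2}K_1$. For large $\gamma$,
$$K\ge\max\{Q,\ 2j,\ 2^{j+4}/\epsilon\}.$$
Call a basic gate *narrow* if its fan-in is at most $K$, and *middle* if its fan-in lies in $(K,K_j]$. By minimality of $j$, inequality (9) fails at $i=j-1$. The middle gates therefore receive
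$$U_j-U_{j-1}<(2-\epsilon2^{-j})h$$
wires. Hence at least $\epsilon2^{-j-1}h\ge8h/K$ bits feed at most one middle gate, and there are at most $2h/K$ middle gates.

The upper circuit has depth at most $d-1$ and at most $U_j\le2jh\le K^4h$ wires. Apply Lemma D.1 with $L=K^4$. We obtain $X$, $Z$ and $s\ge K^4$, with $4^s\le K_j$.

Among the bits just found, discard those that lie in $X$ or feed a narrow gate in $X$. This loses at most $K|X|\le h/K$ bits. Group the rest by the middle gate they feed, with one more group for bits that feed none. Discard the singleton groups, losing at most $2h/K+1\le3h/K$ bits. The remaining groups are the blocks, and they contain $n\ge h/K$ free bits. Cut $Z$ and the wide gates.

Each middle gate is now constant or a function of its own block, and serves as that block's summary. The extra block has a constant summary. Any other node is determined by the summaries and by the free bits that reach it without passing through a cut or middle gate. Such paths enter the upper circuit outside $X$, at a bit or a narrow gate. Lemma D.1 bounds the number of these bits by $K\cdot s/K^4$. The table is therefore $s'$-local with $s'=s/K^3$.

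Take $M=2^{s/2}$. Then $K_1\le M^4=4^s\le K_j\le h$, and (10) gives
$$r\le h2^{-s}+8jh4^{-s}\le2h/M^2.$$
Also $s'Qh/n\le s/K$. Since $s\ge K^4$ and $K\ge2^\gamma$, for large $\gamma$ we have
$$\frac n{14000}\,\theta^{96s'Qh/n}\ge\frac{h\,2^{-s/4}}{14000K}\ge h2^{-s/2}.$$
This proves (11) and the theorem. ∎

## E Matching designs

A *design* on $n$ inputs is a circuit of parity gates, together with a number of reads for every node. Its *size* is the total number of wires, gates and reads. Let $\|z\|$ count the reads whose noiseless value is one at input $z$, and put $\beta=2\sqrt{\eta(1-\eta)}<1$. By linearity and the Bhattacharyya union bound (Gallager, 1968), maximum likelihood decoding errs at each input with probability at most $\sum_{z\ne0}\beta^{\|z\|}$.

A random design is a *$K$-screen* if every $z$ of Hamming weight $w\ge1$ satisfies
$$\mathbb E\,\beta^{\|z\|}\le\Big(\frac1{16}\max\Big\{\frac wn,\frac1K\Big\}\Big)^w.$$
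Resource bounds below hold for every realization. Reading each input $\lceil\log(16K)/\log(1/\beta)\rceil$ times gives a $K$-screen without gates.

A $K$-screen with $K\ge n$ is *complete*: it is a screen for every parameter, and
$$\mathbb E\sum_{z\ne0}\beta^{\|z\|}\le\sum_{w\ge1}\binom nw\Big(\frac w{16n}\Big)^w\le\sum_{w\ge1}\Big(\frac e{16}\Big)^w<\frac14.\tag{12}$$
Some realization of it therefore decodes every input with probability at least $3/4$.

A *hash into $p$ gates* wires each input to an independent, uniformly random one of $p$ new parity gates. It uses $n$ wires. Let $o\le w$ be the number of these gates that equal one at an input of weight $w$. Whenever $\xi\ge\sqrt{w/p}$,
$$\mathbb E\,\xi^o\le\Big(\xi+\frac w{p\xi}\Big)^w\le(2\xi)^w.\tag{13}$$
To see this, place the $w$ ones in turn. Each changes $o$ by $\pm1$, and lowers it with conditional probability at most $w/p$.

**Lemma E.1 (Two hashes extend a screen).** *Let $4\le K\le n$, $K'\ge1$ and $p=\lceil4n/K\rceil$. Add to a $K$-screen two independent hashes into $p$ gates, and attach to each an independent $K'$-screen on $p$ inputs. The result is a $K'$-screen.*

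*Proof.* If $w/n\ge1/K$, the original screen already gives the bound $(w/(16n))^w$, and further reads only help.

Otherwise $w\le p$. Put $\xi=\max\{\sqrt{w/p},1/K'\}$. Given a hash, its attached screen contributes a factor of at most $\xi^o$. By (13) and independence, the whole expectation is at most
$$\Big(\frac1{16K}\Big)^w(2\xi)^{2w}=\Big(\frac1{16}\max\Big\{\frac{4w}{pK},\frac4{KK'^2}\Big\}\Big)^w\le\Big(\frac1{16}\max\Big\{\frac wn,\frac1{K'}\Big\}\Big)^w.\qquad∎$$

**Lemma E.2 (Recursion).** *There is $C_*\ge2$, depending only on $\eta$, such that the following hold for every $n\ge1$.*

1. *For $d\ge0$ and $K\ge1$, there is a $K$-screen of depth at most $d$ and size at most $C_*n(1+\lambda_d(K))$.*
2. *For integers $d\ge1$, $J\ge0$ and $\ell\ge2$, any $\ell^2$-screen extends to an $A_{d-1}^{(J)}(\ell)^2$-screen. The extension has depth at most $d$, and it consists of at most $2Jn$ first layer wires and further size at most $80C_*n/\ell$.*

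*Proof.* Choose $C_*$ so that repetition proves the first claim at $d=0$ and gives a $160^2$-screen of size at most $C_*n/2$.

Assume the first claim at depth $d-1$, and put $\ell_i=A_{d-1}^{(i)}(\ell)$. For $i<J$, use Lemma E.1 to pass from $\ell_i^2$ to $\ell_{i+1}^2$, stopping early if the screen is complete. Here $p\le5n/\ell_i^2$, and (5) gives $\lambda_{d-1}(\ell_{i+1}^2)\le2\ell_i$. The step therefore adds $2n$ hash wires and further size at most
$$2p\big(1+C_*(1+2\ell_i)\big)\le40C_*n/\ell_i.$$
Since $\ell_{i+1}\ge2\ell_i$, summing proves the second claim at depth $d$.

Now start from repetition with $\ell=160$, and take $J=\lambda_d(K)$. Then $\ell_J\ge A_d(J)\ge K$, and the total size is at most $C_*n/2+2Jn+C_*n/2$. This proves the first claim at depth $d$. ∎

## F The resource laws

*Proof of Theorem 3.1.* For the lower bound, apply Theorem 4.3 with $Q=\lceil\mathcal H_\eta(E)/h\rceil$. By (2), $Qh=O_\eta(\mathcal H_\eta(E))$. This gives the second term of $\Phi$, and (2) gives the first.

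For the upper bound with $b=0$, use repetition with $K=h$. For $b\ge1$, put
$$\ell=\max\big\{\lambda_{d-1}^{(J)}(h),\ \lceil80C_*/\epsilon\rceil,\ \lceil80C_*h/b\rceil\big\}.$$
Extend the repetition $\ell^2$-screen by Lemma E.2. By (4), the result is complete. It has at most $(2J+\epsilon)h$ wires, at most $b$ gates and $O_\eta(h\log\ell)=O_{\eta,\epsilon}(\Phi)$ reads. Fix a realization whose sum in (12) is below $1/4$, decode the address, and query its witness.

The testing law follows from (1), whose constants do not depend on the table. ∎

*Proof of Corollary 3.2.* For the upper bound, take $\epsilon=1$, $b=h$ and $J=\lambda_d(h)$ in Theorem 3.1, and use (6).

For the converse, let the circuit have $W$ wires and put $J=\lceil W/(2h)\rceil$. Theorem 4.3 with $\epsilon=1$ gives $\lambda_{d-1}^{(J)}(h)=O_{\eta,Q}(1)$. Then (6) gives $\lambda_d(h)\le W/(2h)+O_{\eta,Q}(1)$.

At depth $\alpha(h)$, the design has at most $7h$ wires. Conversely, linear wires and linear discovery force $\lambda_d(h)\le c$ for a constant integer $c\ge3$. By (7), $h\le A_d(c)\le A_{d+c-3}(3)$, so $d\ge\alpha(h)-c+3$. ∎

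*Proof of Theorem 5.1.* **Lower bound.** Suppose $W'$ of the encoder's $W$ wires enter gates of depth $d+1$. Deleting those gates leaves a diagnostic circuit of depth at most $d$ with $W-W'$ wires. Each channel output is an ordinary or compound read of this circuit. Decoding and then querying the decoded witness is a policy of cost at most $W'+h/R+1$.

Apply Theorem 4.3 with
$$\epsilon=1,\qquad J=\Big\lceil\frac{W-W'}{2h}\Big\rceil,\qquad Q=\Big\lceil\frac{W'}h+\frac1R+1\Big\rceil.$$
Using (6) and $\lambda_d\le\lambda_1$,
$$\lambda_d(h)\le J+\lambda_1(2^{CQ})\le J+\frac Q2+O_\eta(1)\le\frac W{2h}+O_{\eta,R}(1).$$

**Upper bound.** Fix $R<R'<1-H_2(\eta)$ and an integer $\ell\ge2$ with
$$80C_*/\ell\le(1/R-1/R')/2.$$
Linear codes attain arbitrarily small block error at every rate below the capacity of the symmetric channel (Gallager, 1968). Choose one of fixed dimension $\nu$ and rate at least $R'$ whose block error $p_0$ satisfies $2\sqrt{p_0}\le1/(16\ell^2)$. Under syndrome decoding, the error in the decoded message is independent of the message.

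Pad the message with zeros to an $n\times\nu$ array, where $n=\lceil h/\nu\rceil$. Encode each row with this code, using $O(h)$ wires at depth one. After the rows are decoded, each column has been observed through a memoryless symmetric channel with crossover at most $p_0$. This observation contributes a Bhattacharyya factor of at most $(16\ell^2)^{-w}$ at weight $w$. That bound is the only property of the initial screen used in Lemma E.1, so the observation can serve as an $\ell^2$-screen.

Extend it, separately for each column, by Lemma E.2 with $J=\lambda_d(n)$. The result is complete. Give each column one further hash into $\lceil\sqrt n\rceil$ gates, each read $\lceil\log n/(8\log(1/\beta))\rceil$ times. For $w\le n^{1/4}$, inequality (13) with $\xi=n^{-1/8}$ multiplies the corresponding term of (12) by at most $(2n^{-1/8})^w$. The remaining terms sum to $O((e/16)^{n^{1/4}})$. Some realization thus decodes each column with error $O(n^{-1/8})$, and a union bound covers the $\nu$ columns.

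Implement every read as an output gate of fan-in one. The depth is at most $d+1$. For large $h$, the number of outputs is at most
$$\frac h{R'}+\frac{80C_*h}\ell+o(h)\le\frac hR.$$
The number of wires is at most $2Jn\nu+O(h)\le2h\lambda_d(h)+O_{\eta,R}(h)$. ∎
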